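# Sample Compression for Maximum Classes by Comparing Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Floyd and Warmuth proved that every maximum class of VC dimension $d$, on a finite or infinite domain, has a sample compression scheme of size $d$. We derive this theorem directly from the definitions. On the class restricted to the sample points, the indicator function of the observed labeling is a unique multilinear polynomial of degree at most $d$. The examples named in any of its top monomials form a compression set, and the proof is a comparison of coefficients in two identities. No structure theory of maximum classes is used. The same argument gives the theorem of Moran and Warmuth for extremal classes.

**Keywords:** Sample compression, Vapnik-Chervonenkis dimension, maximum classes, polynomial method

## 1. Introduction

In this paper we give a short proof of the main result of Floyd and Warmuth (1995, Theorems 10 and 11): any sample from a maximum class of VC dimension $d$ can be represented by at most $d$ of its examples.

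Intervals on the line show how such a representation works. No interval labels three points $1,0,1$ from left to right. Given two saved points and a query point, we can avoid this pattern, whatever the saved labels are, by predicting 1 between the saved points and 0 outside them. Every maximum class has one such forbidden pattern on each set of $d+1$ points, so the same rule predicts labels from any $d$ saved examples. The difficulty is to find $d$ examples for which all predictions on the sample are correct at once.

Earlier proofs find these examples by placing the sample in a *cube* of the class, a set of concepts that take all labelings on some set of points and agree elsewhere. Floyd and Warmuth start from Sauer's bound (1972) and from Welzl's result that restrictions and reductions of maximum classes are maximum. They add a lemma relating the cubes of a class to those of its restrictions, and finish with a double induction that has two cases. Moran and Warmuth (2016) treat the larger family of extremal classes. Their final argument is short, but it rests on the existence of a cube for each shattered set, on three closure properties of extremal classes, and on the connectivity of the one-inclusion graph.

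Our proof needs no cubes, no reductions and no induction on the class. It begins with the linear-algebra proof of Sauer's bound due to Smolensky (1997) and Gurvits (1997), which has a precursor in Frankl and Pach (1983). We give that proof in full as Lemma 1. The forbidden patterns are from Floyd (1989), and the reconstruction function is that of Floyd and Warmuth. What we add, and have not found elsewhere, is that the compression set can be read off an indicator polynomial, together with the coefficient comparison that proves this.

Section 2 sets up the polynomials, and Section 3 states the scheme and proves the theorem. Section 4 covers extremal classes, and Section 5 discusses related work.

**Definition.** A *concept* on a domain $X$ is a function $X\to\{0,1\}$, and a *concept class* $C$ is a nonempty set of concepts. For $Y\subseteq X$, we write $C|Y$ for the set of restrictions of these concepts to $Y$. A *sample* is a labeling $c\in C|Y$ of a finite set $Y$. A finite set $S$ is *shattered* if $C|S$ contains all labelings of $S$. The *VC dimension* of $C$ is the largest size of a shattered set.

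A *sample compression scheme of size at most* $d$ is a pair of functions. The compression function maps each sample $c\in C|Y$ to a labeled subset $c|A$, with $A\subseteq Y$ and $|A|\le d$. The reconstruction function $g$ maps labeled sets to concepts on $X$, and must satisfy $g(c|A)|Y=c$. The saved examples are unordered, and nothing else is saved.

## 2. Maximum classes and monomials

In this section we describe a basis for the real functions on a finite restriction of a maximum class.

**Definition.** A class $C$ of VC dimension $d$ is *maximum* if $C|Y$ has $\sum_{i=0}^d\binom{|Y|}{i}$ members for every finite $Y\subseteq X$. The shattered sets are then exactly the sets of size at most $d$, so that

$$|(C|Y)|=\text{the number of shattered subsets of }Y. \tag{1}$$

For each finite set $S$ that is not shattered, fix a *forbidden labeling*, that is, a labeling of $S$ missing from $C|S$. Let $p_S$ be the opposite labeling. Thus every concept in $C$ agrees with $p_S$ at some point of $S$. If $C$ is maximum and $|S|=d+1$, then exactly one labeling is missing and no choice is involved.

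**Definition.** For a finite set $Y\subseteq X$, let $V$ be the vector space of real functions on $C|Y$. For $y\in Y$ define $t_y\in V$ by $t_y(h)=h(y)$. For $B\subseteq Y$ define the *monomial* $t_B=\prod_{y\in B}t_y$, with $t_\emptyset=1$. Note that $t_yt_B=t_{B\cup\{y\}}$. The *indicator* of $c\in C|Y$ is

$$\delta_c=\prod_{y:\,c(y)=1}t_y\prod_{y:\,c(y)=0}(1-t_y),$$

which is 1 at $c$ and 0 elsewhere. By the definition of $p_S$, each unshattered $S\subseteq Y$ gives the following identity in $V$:

$$\prod_{y\in S}\bigl(t_y-p_S(y)\bigr)=0. \tag{2}$$

LEMMA 1 *(after Smolensky, 1997, and Gurvits, 1997) If (1) holds for $Y$, then the monomials $t_B$ with $B\subseteq Y$ shattered form a basis of $V$. For every $S\subseteq Y$, the expansion of $t_S$ in this basis uses only subsets of $S$.*

**Proof:** If $S$ is not shattered, multiplying out (2) writes $t_S$ as a linear combination of monomials of proper subsets of $S$. By repeating this step, we write any $t_S$ in terms of shattered subsets of $S$. The indicators span $V$ and are combinations of monomials, so the monomials of shattered sets span $V$. By (1) their number is $\dim V$, so they form a basis. ■

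## 3. A sample compression scheme for maximum classes

**Definition.** For $c\in C|Y$, let $\delta_c=\sum_B\alpha_Bt_B$ be the expansion in the basis of Lemma 1. A *leading set* of $c$ is a set $A$ that is maximal under inclusion subject to $\alpha_A\ne0$. A leading set exists because $\delta_c\neq0$.

**The Monomial Compression Scheme (for maximum classes).**

- The compression function: Given a sample $c\in C|Y$, choose any leading set $A$ of $c$ and save $c|A$.
- The reconstruction function: Given a labeled set $A$, keep the labels on $A$. For $x\notin A$, predict $p_{A\cup\{x\}}(x)$. (If $A\cup\{x\}$ is shattered, predict 0.)

Theorem 1 shows that every leading set reproduces the sample.

THEOREM 1 *Let $C$ be a maximum class of VC dimension $d$ on a finite or infinite domain. The Monomial Compression Scheme is a sample compression scheme for $C$, and it saves exactly $\min(d,m)$ examples from a sample of size $m$.*

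**Proof:** Let $A$ be a leading set of $c\in C|Y$. Since $A$ is shattered, $|A|\le d$, and if $A=Y$ we are done. Otherwise take any $x\in Y-A$ and put $S=A\cup\{x\}$. We show that $S$ is not shattered, so that $|A|=d$, and that $p_S(x)=c(x)$.

Let $N$ be the span of the basis monomials $t_B$ with $B\not\supseteq A$, and write $\equiv$ for equality modulo $N$. Then $t_A\not\equiv0$. By Lemma 1, $t_B\equiv0$ for *every* $B\subseteq Y$ with $B\not\supseteq A$, shattered or not.

Since $\delta_c$ vanishes except at $c$,

$$0=\bigl(t_x-c(x)\bigr)\delta_c=\sum_B\alpha_B\bigl(t_{B\cup\{x\}}-c(x)\,t_B\bigr).$$

If $\alpha_B\ne0$ and $B\ne A$, then $B$ does not contain $A$, because $A$ is leading. Neither does $B\cup\{x\}$, because $x\notin A$. So only the term $B=A$ survives modulo $N$, and

$$t_S\equiv c(x)\,t_A.$$

Hence $t_S$ is a combination of basis monomials indexed by sets other than $S$, and so $S$ is not shattered. Now multiply out (2). The only subsets of $S$ that contain $A$ are $S$ and $A$, so

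$$t_S\equiv p_S(x)\,t_A.$$

Since $t_A\not\equiv 0$, we conclude that $p_S(x)=c(x)$. ■

This completes the proof of the Floyd-Warmuth theorem. Infinite domains need no separate argument, because the reconstruction function does not refer to $Y$.

**Example: one interval on the line.** Here $d=2$. For points $x<y<z$, identity (2) is $t_x(t_y-1)t_z=0$, or $t_xt_yt_z=t_xt_z$. If the points $1,2,3,4$ are labeled $0,1,1,0$, then

$$\delta_c=(1-t_1)\,t_2t_3\,(1-t_4)=t_2t_3-t_1t_3-t_2t_4+t_1t_4.$$

The leading sets are $\{2,3\}$, $\{1,3\}$, $\{2,4\}$ and $\{1,4\}$. Each saves one point next to the left end of the interval and one next to the right end. Predicting 1 between the saved points and 0 outside them recovers the sample. □

### 3.1. Leading sets and cubes

Floyd and Warmuth state their finite result in terms of cubes, and on finite domains their hypotheses belong to the class. Theorem 1 did not need these facts. Corollary 1 shows that they follow from it.

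COROLLARY 1 *Let $Y$ be finite, and let $A$ be maximal under inclusion among the shattered subsets of $Y$. For every labeling $u$ of $A$, the hypothesis $g(u)$ satisfies $g(u)|Y\in C|Y$.*

**Proof:** We have

$$\sum_{h\in C|Y:\ h|A=u}\delta_h=\prod_{y:\,u(y)=1}t_y\prod_{y:\,u(y)=0}(1-t_y).$$

The coefficient of $t_A$ on the right is $\pm1$, so $t_A$ occurs in some $\delta_h$ on the left. By its maximality, $A$ is a leading set of $h$. Theorem 1 gives $g(u)|Y=h$. ■

When $|Y|\ge d$, the corollary applies to every $d$-element subset $A$ of $Y$. The $2^d$ concepts $g(u)|Y$ agree outside $A$, so they form a cube of $C|Y$. By Theorem 1, every member of $C|Y$ lies in such a cube, which is Theorem 10 of Floyd and Warmuth. Our compression sets are therefore valid choices in their VC Compression Scheme. If $X$ is finite, taking $Y=X$ shows that any $d$ labeled examples reconstruct to a concept in $C$.

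## 4. Extremal classes

In this section we show that the same proof covers the classes of Moran and Warmuth.

**Definition.** A class $C$ is *extremal* if (1) holds for every finite $Y\subseteq X$.

For finite $X$, it is customary to require (1) only for $Y=X$. This is equivalent. In that case Lemma 1 makes the monomials of the shattered subsets of any $Y$ independent on $C$, and hence on $C|Y$. They also span the functions on $C|Y$, since the spanning argument did not use (1). So (1) holds for $Y$.

THEOREM 2 *(Moran and Warmuth, 2016) Every extremal class $C$ of VC dimension $d$ has a sample compression scheme of size at most $d$. If $X$ is finite, the hypotheses can be taken from $C$.*

**Proof:** Apart from the exact value of $|A|$, the proofs of Theorem 1 and Corollary 1 use only (1). Leading sets are shattered, so they have size at most $d$. This proves the first claim.

For finite $X$, change the reconstruction as follows. By a fixed rule, extend the saved set $A$ to a maximal shattered set $A'\subseteq X$, and extend its labels to a labeling $u$ of $A'$. Output $g(u)$, which is in $C$ by Corollary 1.

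Let $c\in C|Y$ be the original sample and let $x\in Y-A$. The proof of Theorem 1 shows that $S=A\cup\{x\}$ is not shattered, so $x\notin A'$. The label $b=g(u)(x)$ is thus the same for all labelings $u$ of $A'$. By Corollary 1, every labeling of $S$ with value $b$ at $x$ occurs in $C|S$. Hence the forbidden labeling has value $1-b$ at $x$, and $b=p_S(x)=c(x)$. ■

## 5. Conclusions and related work

The compression theorem for maximum classes comes down to computing the coefficient of $t_A$ in $t_{A\cup\{x\}}$ in two ways. The indicator of the sample shows that it is the true label of $x$, and the forbidden labeling shows that it is the predicted label. Floyd and Warmuth also show, by a separate counting argument, that size $d$ is optimal on large domains. We have nothing to add to that argument, and we make no claim about the running time of our scheme.

The theorem can also be deduced quickly from known facts about cubes, but the work then lies in those facts. Rubinstein, Bartlett, and Rubinstein (2009) characterize finite maximum classes as certain unions of $d$-dimensional cubes, a statement that already contains the finite case. Alternatively, one can delete the sample from $C|Y$ and use the Sandwich Theorem to see that some shattered set loses its last cube. This route needs the upper bound on the size of a class, the existence of cubes when that bound is tight, and the lower bound on the size in terms of cubes. Moran (2012) proves each by induction on the domain. Guan (2026) gives compact proofs of the structural facts used by Moran and Warmuth, taking the upper bound as given. Our proof uses only the argument for the upper bound, which is Lemma 1.

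The algebra itself is well known. Mészáros and Rónyai (2012) and Kusch and Mészáros (2017) describe extremal classes through standard monomials and Gröbner bases, and Lemma 1 for extremal classes belongs to that theory. Samei, Semukhin, Yang, and Zilles (2012) use algebraic methods to characterize teaching sets.

The proof does not extend as it stands beyond extremal classes. In the class $\{00,11\}$ we have $t_1=t_2$, so no monomial basis expands every $t_S$ within the subsets of $S$. For general classes, Moran and Yehudayoff (2016) give schemes of size exponential in $d$, and Cai et al. (2026) announce size $O(d^2\log^2d)$. To our knowledge, size $O(d)$ remains open.

Our scheme saves labels. Unlabeled schemes of size $d$ for maximum classes were proposed by Kuzmin and Warmuth (2007). Chalopin, Chepoi, Moran, and Warmuth (2022) found an error in that analysis and gave a new construction, again built on reductions and cubes. Guan (2026) obtains such schemes for extremal classes with $d\le3$ and leaves larger $d$ open.
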